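\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dt}{\Delta t}

\begin{document}
\title{The Hybrid Splitting Scheme of PottsMGNet: A Short Proof of First-Order Accuracy for Lipschitz Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tai, Liu and Chan explained encoder-decoder networks through a hybrid operator-splitting scheme with relaxation, and showed that the scheme is first-order accurate for linear symmetric positive definite operators. Their proof expands every intermediate variable in the time step. In this paper, we give a proof that expands none of them. The substep equations telescope to an exact formula for one time step, after which the error is estimated as for Euler's method. We use the step weights of the original proof and state the two hypotheses that it uses tacitly: the operators are bounded and the source is Lipschitz in time. Symmetry and positivity are not needed. For small time steps, the same argument gives an explicit error bound for nonlinear operators on a Banach space that are globally Lipschitz in the state and satisfy a Lipschitz condition in time.
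\end{abstract}

\noindent\textbf{Key words:} operator splitting, hybrid splitting, encoder-decoder network, error estimate

\section{Introduction}

Operator-splitting methods advance an evolution equation by treating its terms in separate subproblems. The subproblems may be solved one after another \cite{marchuk}, or solved independently and then averaged \cite{lu}. To derive their network PottsMGNet, Tai, Liu and Chan \cite{potts} combined the two strategies and arranged the substeps along a V-cycle whose branches are linked by relaxation steps. Sequential substeps then play the role of layers, parallel pathways that of channels, and relaxations that of skip connections. The construction has since been applied to UNet \cite{unet} and to networks derived from general variational models \cite{vnn}.

This interpretation is justified by the main theorem of \cite{potts}, which says that the scheme is first-order accurate when the operators are linear, symmetric positive definite and Lipschitz in space and time. The proof in \cite[Appendix E]{potts} computes a first-order expansion of every channel of every layer by two long inductions. It is the only proof for the general scheme that we know of.

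In this paper, we prove the theorem without these expansions. We give a name to the value that each operator takes inside the scheme, and we never solve for it. The paper makes two contributions:
\begin{itemize}
\item We show that, for arbitrary operators, any solution of the substep equations satisfies $u^{n+1}=u^n-\dt\sum_rK_r$ exactly, where $K_r$ is the value taken by the $r$-th term of the equation. This follows from one telescoping sum.
\item We deduce the global error estimate directly. It holds for small time steps under the Lipschitz condition (\ref{eq.lip}), which is satisfied by bounded linear operators and sources that are Lipschitz in time. Both convergence theorems of \cite{potts}, read as in their proofs (see Section \ref{sec.assumptions}), are special cases.
\end{itemize}

The ideas behind our argument are classical. Adding up substep equations that are not individually consistent is Samarskii's principle of summarized approximation \cite{samarskii}. Describing a scheme by its stages and slopes is the Runge--Kutta point of view. Gonz\'alez-Pinto et al.\ \cite{gonzalez} and Spiteri and Wei \cite{spiteri} applied it to splitting methods, using the framework of Sandu and G\"unther \cite{sandu}. Our error recursion is the textbook one for one-step methods \cite{hairer}. The closest recent work is that of Chen, He and Tai \cite{chen}, who prove first-order convergence of four particular network splittings with a Lipschitz dissipative nonlinearity. Their four schemes do not have the nested relaxations of the V-cycle. Our proof relies on no result from these works.

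Section \ref{sec.scheme} recalls the scheme, and Section \ref{sec.results} states the error estimates, which are proved in Section \ref{sec.proof}. Section \ref{sec.relation} compares the proof with earlier ones, and Section \ref{sec.conclusion} concludes. Appendix \ref{app.examples} contains three examples concerning the hypotheses.

\paragraph{Notation:} The unknown takes values in a Banach space $\cX$ with norm $\|\cdot\|$, and the space variable is suppressed. The time step is $\dt$, and $t^n=n\dt$. References to algorithms and appendices of \cite{potts} are to its arXiv version.

\section{Introduction to the hybrid splitting scheme}
\label{sec.scheme}

The scheme has $2J$ parts. Parts $1,\dots,J$ form the left branch of the V-cycle, parts $J+1,\dots,2J-1$ form the right branch, and part $2J$ is the output step. Part $j$ has $M_j$ sequential substeps. Substep $(j,m)$ has $c_{j,m}$ parallel pathways, each of which reads $d_{j,m}$ results of the preceding substep. The problem to be solved on $[0,T]$ is
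\begin{equation}
u_t+\sum_{j=1}^{2J}\sum_{m=1}^{M_j}\sum_{k=1}^{c_{j,m}}
\Bigg(\sum_{s=1}^{d_{j,m}}A^{j,m}_{k,s}(t;u)+S^{j,m}_k(t;u)+f^{j,m}_k(t)\Bigg)=0,
\qquad u(0)=u_0.
\label{eq.ivp}
\end{equation}
Here $M_{2J}=c_{2J,1}=1$, and the terms of part $2J$ are those called $A^*_s,S^*,f^*$ in \cite{potts}. With $c_{1,0}=1$ and $c_{j,0}=c_{j-1,M_{j-1}}$ for $j>1$, one requires $d_{j,m}\le c_{j,m-1}$. One also requires $c_{j,M_j}=c_{2J-j,M_{2J-j}}$ for $J<j<2J$. Part $j$ carries the weight
\begin{equation}
\gamma_j=\begin{cases}2^{j-1}&\text{if }1\le j\le J,\\ 2^{2J-j}&\text{if }J<j\le 2J.\end{cases}
\label{eq.gamma}
\end{equation}
Starting from $u^0=u_0$, each time step is performed by Algorithm \ref{alg}, which is \cite[Algorithm 4]{potts} in the form analyzed in \cite[Appendix E]{potts}.

\begin{algorithm}[ht]
\caption{One step of hybrid splitting with relaxation}
\label{alg}
\begin{algorithmic}
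\STATE \textbf{Input:} $u^n$. Put $v^0=v^0_1=u^n$.
\FOR{$j=1,\dots,2J$}
\STATE Put $u^{j,0}=v^{j-1}$, and $u^{j,0}_k=v^{j-1}_k$ for all $k$.
\FOR{$m=1,\dots,M_j$}
\STATE Find $u^{j,m}_k$, $1\le k\le c_{j,m}$, and their average $u^{j,m}=\frac1{c_{j,m}}\sum_k u^{j,m}_k$ from
\begin{equation}
\frac{u^{j,m}_k-u^{j,m-1}}{\gamma_jc_{j,m}\dt}
=-\sum_{s=1}^{d_{j,m}}A^{j,m}_{k,s}(t^n;u^{j,m-1}_s)-S^{j,m}_k(t^{n+1};u^{j,m}_k)-f^{j,m}_k(t^n).
\label{eq.substep}
\end{equation}
\ENDFOR
\STATE If $j\le J$ or $j=2J$, put $v^j=u^{j,M_j}$ and $v^j_k=u^{j,M_j}_k$. Otherwise relax:
\begin{equation}
v^j=\tfrac12\big(u^{j,M_j}+v^{2J-j}\big),\qquad v^j_k=\tfrac12\big(u^{j,M_j}_k+v^{2J-j}_k\big).
\label{eq.relax}
\end{equation}
\ENDFOR
\STATE \textbf{Output:} $u^{n+1}=v^{2J}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
\label{rem.variants}
The algorithms displayed in \cite{potts} contain two variations. The operator $S^{j,m}_k$ may be evaluated at the average $u^{j,m}$ instead of $u^{j,m}_k$, and the operators $A^{j,1}_{k,s}$ may read the channels of part $j-1$ before relaxation instead of after it. All statements and proofs below cover these variations.
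\end{remark}

We list all the $A$'s, $S$'s and $f$'s in (\ref{eq.ivp}) as $G_1,\dots,G_R$, regarding a source as a map that ignores its second argument. Then (\ref{eq.ivp}) reads $u_t+\sum_rG_r(t;u)=0$. We call the vectors $u^{j,m},u^{j,m}_k,v^j,v^j_k$ of a time step its \emph{stages}. Each $G_r$ occurs in exactly one of the equations (\ref{eq.substep}), where it takes a value
\begin{equation}
K_r=G_r(\tau_r;w_r)\qquad\text{with }\tau_r\in\{t^n,t^{n+1}\}\text{ and }w_r\text{ a stage}.
\label{eq.K}
\end{equation}
For a source we take $w_r=u^n$. Finally, we set $\Gamma=\max_{j,\,m\ge1}\gamma_jc_{j,m}$.

\section{Error estimates for Algorithm \ref{alg}}
\label{sec.results}

\subsection{First-order accuracy}

The first theorem is the main theorem of \cite[Appendix D.2]{potts}, with its tacit hypotheses written out. The assumptions of symmetry, positive definiteness and Lipschitz continuity in space have been dropped.

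\begin{theorem}
\label{thm.linear}
Let $\cX$ be a Banach space of functions or grid functions with the norm $\|\cdot\|_\infty$, and let $u_0\in\cX$. Suppose that the $A^{j,m}_{k,s}(t;\cdot)$ and $S^{j,m}_k(t;\cdot)$ are bounded linear operators on $\cX$, Lipschitz in $t$ in the operator norm, and that the $f^{j,m}_k:[0,T]\to\cX$ are Lipschitz. Let $\dt=T/N$. Then Algorithm \ref{alg} is well defined for large $N$, and
\[
\max_{0\le n\le N}\|u^n-u(t^n)\|_\infty=O(\dt).
\]
\end{theorem}

It takes no more work to prove a nonlinear version with an explicit constant. Suppose that for some $L>0$,
\begin{equation}
\|G_r(t;v)-G_r(t';w)\|\le L\Big(\|v-w\|+(1+\|w\|)\,|t-t'|\Big)
\label{eq.lip}
\end{equation}
for all $r$, all $t,t'\in[0,T]$ and all $v,w\in\cX$. Then $\sum_rG_r$ is continuous and is globally Lipschitz in the state, uniformly in time. By the Picard--Lindel\"of theorem, (\ref{eq.ivp}) has a unique solution $u\in C^1([0,T];\cX)$. We define the finite constants
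\[
\Lambda=RL,\qquad B=1+\sup_{t}\|u(t)\|+\sum_{r=1}^R\sup_{t,t'}\|G_r(t';u(t))\|.
\]

\begin{theorem}
\label{thm.general}
Let $\cX$ be any Banach space and let $u_0\in\cX$. Suppose that (\ref{eq.lip}) holds and that $2\Gamma\Lambda\dt\le1$. Then Algorithm \ref{alg} is well defined, and whenever $t^n\le T$,
\[
\|u^n-u(t^n)\|\le(\Gamma+1)B\big(e^{2\Lambda t^n}-1\big)\dt .
\]
\end{theorem}

The proofs are given in Section \ref{sec.proof}. If $J=1$ and the terms of part $2$ are zero, Algorithm \ref{alg} is the hybrid scheme without relaxation \cite[Algorithm 3]{potts}. The theorem of \cite[Appendix D.1]{potts} is therefore included as well.

\subsection{On the assumptions}
\label{sec.assumptions}

In three places we follow the proof in \cite{potts} rather than the printed statement. Appendix \ref{app.examples} shows that the statement would be false if read literally in any of them.
\begin{enumerate}[label=(\roman*)]
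\item On the right branch, \cite[Algorithm 4]{potts} shows the weight $2^j$. This is a misprint for the weight $2^{2J-j}$ of (\ref{eq.gamma}), which is the one used in the proof and in the network \cite[Algorithm 2]{potts}.
\item The operators are bounded. The original proof treats them as matrices, for instance in the expansion $(I+\dt\,S)^{-1}=I-\dt\,S+O(\dt^2)$.
\item The source has some regularity in time. The original proof uses Lipschitz continuity in the form $\int_{t^n}^{t^{n+1}}f\,dt=\dt\,f(t^n)+O(\dt^2)$; see also Remark \ref{rem.source}.
\end{enumerate}

The restriction to large $N$ loses nothing for symmetric positive definite matrices. In that case (\ref{eq.substep}) is uniquely solvable for every $\dt$ (in the first variation of Remark \ref{rem.variants}, average over $k$ to find $u^{j,m}$ first). The finitely many remaining values of $N$ can thus be absorbed in the constant. The index range printed in \cite{potts} also includes one step beyond $T$. If the data are given there, that step is covered by Theorem \ref{thm.general} on a longer interval.

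\section{Proof of theorems}
\label{sec.proof}

\subsection{An exact formula for one time step}

The following lemma contains everything that we need about the V-cycle. It makes no assumption on the operators.

\begin{lemma}
\label{lem.step}
Whenever the equations of Algorithm \ref{alg} hold,
\begin{align}
u^{n+1}&=u^n-\dt\sum_rK_r,\label{eq.exact}\\
\|w-u^n\|&\le\Gamma\dt\sum_r\|K_r\|\qquad\text{for every stage }w.\label{eq.stage}
\end{align}
\end{lemma}

\begin{proof}
Let $Z_j$ be the sum of the $K_r$ that belong to part $j$. Summing (\ref{eq.substep}) over $k$ and $m$ gives
\[
u^{j,M_j}=v^{j-1}-\gamma_j\dt\,Z_j .
\]
For $1\le i<J$, this identity together with (\ref{eq.gamma}) and (\ref{eq.relax}) yields
\[
v^{2J-i}=\tfrac12\big(v^{2J-i-1}+v^i\big)-2^{i-1}\dt\,Z_{2J-i},
\qquad
v^{i-1}=v^i+2^{i-1}\dt\,Z_i .
\]
Subtracting, we see that the vectors $D_i=2^{1-i}(v^{2J-i}-v^{i-1})$, $1\le i\le J$, satisfy
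\begin{equation}
D_i=D_{i+1}-\dt\,(Z_i+Z_{2J-i})\qquad\text{for }i<J.
\label{eq.telescope}
\end{equation}
Since $D_J=-\dt\,Z_J$, we get $v^{2J-1}-u^n=D_1=-\dt\sum_{j<2J}Z_j$. The last part gives $u^{n+1}=v^{2J-1}-\dt\,Z_{2J}$, and (\ref{eq.exact}) follows.

For (\ref{eq.stage}), go through the stages in order and record the largest distance from $u^n$ reached so far. Copying or averaging earlier stages does not increase it. By (\ref{eq.substep}), a stage $u^{j,m}_k$ with $m\ge1$ increases it by at most $\Gamma\dt\sum\|K_r\|$, where the sum is over the terms of that one equation. Each term occurs in only one equation, which proves (\ref{eq.stage}).
\end{proof}

\subsection{Proof of Theorems \ref{thm.linear} and \ref{thm.general}}

\begin{proof}[Proof of Theorem \ref{thm.general}]
For fixed $(j,m)$, the equations (\ref{eq.substep}) form a fixed point problem for $(u^{j,m}_k)_k\in\cX^{c_{j,m}}$. In the maximum norm over $k$, its Lipschitz constant is at most $\Gamma L\dt\le\frac12$. By the contraction principle, the algorithm is well defined.

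Fix $n$ with $t^{n+1}\le T$, and set
\[
E_n=\|u^n-u(t^n)\|,\qquad \bar K_r=G_r(\tau_r;u(t^n)),\qquad \rho=\sum_r\|K_r-\bar K_r\| .
\]
Then $\sum_r\|K_r\|\le\rho+B$, so (\ref{eq.lip}) and (\ref{eq.stage}) give
\[
\rho\le\Lambda\max_r\|w_r-u(t^n)\|\le\Lambda\big(E_n+\Gamma\dt\,(\rho+B)\big).
\]
As $\Gamma\Lambda\dt\le\frac12$, it follows that $\rho\le2\Lambda(E_n+\Gamma B\dt)$.

Integrating (\ref{eq.ivp}) over one step gives
\begin{equation}
u(t^{n+1})=u(t^n)-\dt\sum_r\bar K_r+\delta_n,\qquad
\delta_n=\int_{t^n}^{t^{n+1}}\sum_r\big(\bar K_r-G_r(t;u(t))\big)\,dt .
\label{eq.defect}
\end{equation}
Since $\|u_t\|\le B$ and $1+\|u\|\le B$, condition (\ref{eq.lip}) shows that $\|\delta_n\|\le2\Lambda B\dt^2$. Subtracting (\ref{eq.defect}) from (\ref{eq.exact}), we obtain
\[
E_{n+1}\le E_n+\dt\,\rho+\|\delta_n\|\le E_n+2\Lambda\dt\,\big(E_n+(\Gamma+1)B\dt\big).
\]
Thus $E_n+(\Gamma+1)B\dt$ grows in each step by a factor of at most $1+2\Lambda\dt\le e^{2\Lambda\dt}$. The estimate follows from $E_0=0$.
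\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.linear}]
A Lipschitz source satisfies (\ref{eq.lip}). So does a Lipschitz family $A(t)$ of bounded linear operators, because
\[
\|A(t)v-A(t')w\|\le\|A(t)\|\,\|v-w\|+\|A(t)-A(t')\|\,\|w\| .
\]
Hence Theorem \ref{thm.general} applies for all $N\ge2\Gamma\Lambda T$.
\end{proof}

\begin{remark}
\label{rem.source}
The sources cancel in $\rho$, and they enter (\ref{eq.ivp}) and $\delta_n$ only through their sum. The proof therefore applies unchanged if the individual sources are merely bounded and their sum is $L$-Lipschitz.
\end{remark}

\section{Relations to existing proofs}
\label{sec.relation}

The proof in \cite{potts} expands the exact solution and each resolvent. It carries the coefficient of $\dt$ in every channel through an induction over the substeps, and then through a second induction along the right branch. Most of its length comes from these coefficients. Formula (\ref{eq.exact}) shows why they are not needed: a channel affects $u^{n+1}$ only as the argument of a term that is already multiplied by $\dt$. The crude bound (\ref{eq.stage}) is then enough. For the same reason, it does not matter at which stage an operator is evaluated, and the variations in Remark \ref{rem.variants} need no separate treatment. The passage from local to global error, which is only asserted in \cite{potts}, is part of the proof above.

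The proof in \cite[Section 4]{chen} also starts from an expansion of the resolvent, and then checks consistency and stability for each of its four schemes. Here we compare the stages directly with the exact solution, so neither the expansion nor a separate stability estimate is required.

The weights (\ref{eq.gamma}) are explained by (\ref{eq.telescope}). Each relaxation halves the increment made by the parts that it skips, and their weights are doubled to compensate. A single skip connection is interpreted in this way, as a parallel splitting with two pathways, in \cite[Section 3.2]{chen}. In the language of \cite{sandu}, (\ref{eq.exact}) is the first-order condition of an additive Runge--Kutta method.

\section{Conclusion}
\label{sec.conclusion}

One step of the hybrid splitting scheme is exactly an Euler step in which each term is evaluated at its own nearby point. For operators and sources satisfying the Lipschitz condition (\ref{eq.lip}), first-order accuracy follows from this fact and the usual error recursion. Like the theorem of \cite{potts}, our results concern the time discretization in a fixed space. They do not cover the grid transfers of the implemented network or its logarithmic nonlinearity, which is not globally Lipschitz.

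\appendix
\section*{Appendix}

\section{Examples for the assumptions}
\label{app.examples}

The examples correspond to items (i)--(iii) of Section \ref{sec.assumptions} and play no role in the proofs. In each of them, $T=1$ and all $M_j,c_{j,m},d_{j,m}$ equal $1$. Unless stated otherwise, every operator is the identity and every source is zero. In particular, all operators are symmetric positive definite.

\begin{enumerate}[label=(\roman*)]
\item \emph{The weights.} Let $\cX=\mathbb R$, $J=2$ and $u_0=1$, so that $u(t)=e^{-8t}$. A part with weight $\gamma$ multiplies its input by $q(\gamma)=(1-\gamma\dt)/(1+\gamma\dt)$. One time step therefore multiplies $u^n$ by
\[
\tfrac12\,q(1)^2\big(1+q(2)q(\gamma_3)\big)=1-(6+\gamma_3)\dt+O(\dt^2).
\]
The weight $\gamma_3=2$ from (\ref{eq.gamma}) gives $u^N\to e^{-8}$, whereas $\gamma_3=2^3$ gives $u^N\to e^{-14}$.

\item \emph{Boundedness.} Let $J=1$, and let $A^{1,1}_{1,1}=-\partial_x^2$ on $(0,\pi)$ with Dirichlet conditions. For $u_0=\sum_{\ell\ge1}e^{-\ell}\sin\ell x$, the exact solution is smooth. One time step multiplies the $\ell$-th sine coefficient by
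\[
\frac{(1-\ell^2\dt)(1-\dt)}{(1+\dt)^2}.
\]
For $\ell=N\ge3$, this factor has modulus $N(N-1)^2/(N+1)^2\ge N/4$. Every sine coefficient of $u^N$ is at most $2\|u^N\|_\infty$ in modulus, so $2\|u^N\|_\infty\ge(N/(4e))^N\to\infty$.

\item \emph{The source.} Let $\cX=\mathbb R$, $J=1$ and $u_0=0$, and let the source of part $2$ be the indicator function of the rationals. The integrated form of (\ref{eq.ivp}) has the solution $u=0$. The scheme samples only rational times, so it sees the constant source $1$. By Theorem \ref{thm.general} applied to that source, $u^N\to-(1-e^{-4})/4\neq0$.
\end{enumerate}

\end{document}
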